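# Attaining the orthogonal-design detection boundary in normal linear models for every design and almost every support

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Tests for the presence of a few significant covariates among many are often applied to strongly correlated predictors. The exact signal strength that such tests require is known for orthogonal designs, and for other designs under restrictions on the correlations. We show that, in linear models with normal errors, the orthogonal-design boundary can be attained with no condition on the design. The result holds for almost every set of $s$ active covariates out of $d$, uniformly over their coefficients, when $s$ is at most a power of $d$ below one-half. If the error variance is unknown, the residual degrees of freedom must be large relative to $s^2+s\log d$. The test has two new ingredients. First, conditioning on randomly chosen covariates and some principal components prevents cancellation among correlated predictors from hiding the signal. Second, a penalized thresholding statistic has essentially no more null variance under any correlation than under independence. The test controls its level in finite samples, does not use $s$, and involves no search over subsets. As consequences, we obtain the same boundary for normal covariates with any unknown covariance, and for sparse normal means with any known nonsingular correlation matrix, again for almost every support.

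*Some key words*: Conditional marginal regression; Detection boundary; Higher criticism; Hybrid test; Multicollinearity; Sparse alternative.

## 1. INTRODUCTION

A common first step in a regression analysis is to ask whether any of $d$ candidate covariates $X$ is related to a response $Y$ after adjustment for covariates $Z$. In genetic studies, few candidates are expected to be active, and neighbouring candidates can be almost collinear.

Building on McKeague & Qian (2015), Tang et al. (2018) proposed regressing $Y$ on each candidate together with $Z$, and combining the maximum and the average of the squared $t$-statistics. They sought a test that remains powerful under unknown sparsity and heavy correlation, but their theory is for fixed $d$. We ask how weak a signal can be detected when $d$ grows and the correlations are unrestricted.

For orthogonal designs the answer is classical. Suppose that $s=d^{1-\vartheta+o(1)}$ covariates are active and that the total noncentrality is $2rs\log d$. Detection is possible if $r>\rho(\vartheta)$ and impossible if $r<\rho(\vartheta)$, where

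$$
\rho(\vartheta)=\begin{cases}\vartheta-1/2, & 1/2<\vartheta\leqslant 3/4,\\ \{1-(1-\vartheta)^{1/2}\}^2, & 3/4<\vartheta\leqslant 1;\end{cases}\tag{1}
$$

see Ingster (1997) and Donoho & Jin (2004). Ingster et al. (2010) obtained (1) for regression on independent covariates. Arias-Castro et al. (2011) obtained it for fixed designs with a random support and random signs, assuming that each column is appreciably correlated with only a few others. For normal means, Hall & Jin (2010) showed that correlation can help, under structural conditions such as polynomial decay, and Kotekal & Gao (2021) derived rates under equicorrelation. Barnett et al. (2017) adapted higher criticism to correlated genetic markers. For unrestricted designs, a search over all subsets attains the order $s\log d$ (Verzelen, 2012), but this argument does not give the constant (1). Abdalla et al. (2026) study general sets of mean vectors, also at the level of orders of magnitude.

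We construct a single test that attains (1) for every design and almost every support, under normal errors. The coefficients on the support are arbitrary and may be chosen to cancel. There is no condition on coherence, eigenvalues or rank, and none on the sample size if the error variance is known. In this sense, the orthogonal design is asymptotically least favourable among all designs.

Two obstacles must be overcome. First, correlated covariates can have a large joint effect and negligible marginal effects. We show that this is repaired by conditioning on slightly more than $s^2$ randomly chosen covariates. Barut et al. (2016) observed in simulations that random conditioning can help screening. The closest theoretical result is due to Chandrasekaran et al. (2025), who studied prediction with arbitrary designs and random supports. They find a change of basis that bounds each coefficient by a constant, outside a set whose size is of order $s^2$ times a slowly growing function of the condition number. Used for testing, a bound on each coefficient loses a factor of $s$. We bound the sum of the squared coefficients, with a constant tending to one and with no condition number. The proof adapts the telescoping idea behind the pinning lemmas of Montanari (2008) and Raghavendra & Tan (2012).

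Second, the correlation that survives conditioning can inflate the null variance of a count of large statistics by a power of $d$. We replace the count by the value of a concave maximization problem, whose variance can be bounded without reference to the correlations. Proofs are given in the Appendix.

## 2. RANDOMLY CONDITIONED HYBRID TEST

### 2·1. *Model and signal strength*

Consider the model

$$
Y=Z\alpha+X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{2}
$$

where $Z$ is a fixed, possibly empty, matrix and $X$ is a fixed $n\times d$ matrix with $d\geqslant2$. We test $H_0:\beta=0$ at a fixed level $\gamma\in(0,1)$.

Let $m=n-\mathrm{rank}(Z)\geqslant1$, and identify the orthogonal complement of the columns of $Z$ with $\mathbb R^m$. Let $x_j$ and $y$ be the projections onto this space of the $j$th column of $X$ and of $Y/\sigma$. Then

$$
y=\mu+\xi,\qquad \mu=\sigma^{-1}\sum_{j=1}^d\beta_jx_j,\qquad \xi\sim N(0,I_m).
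$$

We measure signal strength by $\Delta=\|\mu\|^2$. This is the noncentrality of the partial $F$-test that would be used if the active covariates were known.

A large $\Delta$ need not produce large marginal effects. Take $x_j=e_0+\epsilon e_j$, with $e_0,\ldots,e_d$ orthonormal, and let the coefficients sum to zero. Every marginal statistic $x_j^{\mathrm T}y/\|x_j\|$ then has mean at most $\epsilon\Delta^{1/2}$ in absolute value. As $\epsilon\to0$ with $\Delta$ fixed, maximum- and sum-type tests lose all power, and this can happen on every support of size at least two.

### 2·2. *Conditional marginal regression with a random conditioning set*

Let $\pi=(\pi_1,\ldots,\pi_d)$ be a probability vector expressing the prior importance of the covariates; the default is $\pi_j=1/d$. Throughout, $S=\{j_1,\ldots,j_s\}$ is the set formed by $s$ independent draws from $\pi$, independently of all other randomness. Its only role is to give meaning to the phrase 'almost every support'. If $\pi$ is uniform and $s^2=o(d)$, a property of $S$ whose probability tends to one holds for all but a vanishing fraction of the subsets of size $s$.

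For a positive even integer $q$, we enlarge the conditioning set as follows, without using $Y$.

*Step* 1. Draw $t_1,\ldots,t_q$ independently from $\pi$, and write $T=\{t_1,\ldots,t_q\}$. Regress each $x_j$ on $\{x_t:t\in T\}$. Let $D_j$ be the squared length of the residual, and let $\tilde x_j$ be the residual scaled to unit length, with $\tilde x_j=0$ if $D_j=0$.

*Step* 2. Let $V$ be the span of the eigenvectors of $\sum_j\pi_j\tilde x_j\tilde x_j^{\mathrm T}$ with eigenvalues above $1/q$. Put $W=V+\mathrm{span}\{x_t:t\in T\}$ and $v_j=(I-P_V)\tilde x_j$, where $P_V$ denotes orthogonal projection onto $V$.

*Step* 3. Retain the covariates in $J=\{j:\|v_j\|^2\geqslant1/2\}$, and put $u_j=v_j/\|v_j\|$ for $j\in J$.

Step 2 is a principal factor adjustment in the spirit of Fan et al. (2012). The matrix in that step has trace at most one, so

$$
\dim W\leqslant2q,\qquad \sum_{j=1}^d\pi_jv_jv_j^{\mathrm T}\preceq q^{-1}I,\qquad \sum_{j\in J}\pi_ju_ju_j^{\mathrm T}\preceq2q^{-1}I,\tag{3}
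$$

where $\preceq$ is the positive-semidefinite order. The quantity $u_j^{\mathrm T}y$ is the $z$-statistic of covariate $j$ in its marginal regression conditional on $Z$ and $W$.

**THEOREM 1.** *For any design, any $\pi$, any $s\geqslant1$ and any $0<\eta\leqslant1/6$, the following hold with probability at least $1-5s^2/(\eta^2q)$ over $(T,S)$. For every $\mu\in\mathrm{span}\{x_j:j\in S\}$,*

$$
(1-6\eta)\|\mu\|^2\leqslant2\|P_W\mu\|^2+\sum_{j\in S\cap J}(u_j^{\mathrm T}\mu)^2.\tag{4}
$$

*Moreover,*

$$
\sum_{i,j\in S\cap J,\ i\ne j}(u_i^{\mathrm T}u_j)^2\leqslant4\eta^2.\tag{5}
$$

Thus either a fixed fraction of the signal lies in $W$, or essentially all of it appears in the conditional marginal effects of the active covariates. A chi-squared test on $W$ needs a noncentrality only of order $q^{1/2}$. When $q$ is slightly larger than $s^2$, this is negligible relative to $s\log d$, so the enlarged conditioning set costs nothing to first order.

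### 2·3. *A thresholding statistic for correlated covariates*

For $w\in[0,\infty)^J$, write $B_w=\sum_{j\in J}w_ju_ju_j^{\mathrm T}$. For a threshold $\lambda\geqslant1$, define

$$
F_\lambda(y)=\max_{w\geqslant0}\Big[\sum_{j\in J}w_j\{(u_j^{\mathrm T}y)^2-\lambda\}-\mathrm{tr}\{\exp(B_w)-I\}\Big],\tag{6}
$$

where $\exp$ is the matrix exponential. For orthonormal $u_j$, the problem separates and gives a sum over the statistics that exceed the threshold, as in the thresholding tests of Fan (1996). In general, the penalty makes it expensive to put weight on many covariates with a common direction, so a cluster of correlated exceedances is discounted. The trace exponential is a familiar device for controlling eigenvalues in semidefinite programming (Arora & Kale, 2016).

Let

$$
H(y)=\sum_{j\in J}(u_j^{\mathrm T}y)^4\,1\{(u_j^{\mathrm T}y)^2>\lambda\},\qquad h_\lambda=d\,E\{z^4\,1(z^2>\lambda)\},
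$$

where $z\sim N(0,1)$. Then $E\{H(\xi)\}\leqslant h_\lambda$.

**PROPOSITION 1.** *For any family of at most $d$ unit vectors $u_j$, the function $F_\lambda$ is finite, convex and even, and $F_\lambda(cy)$ is nondecreasing in $c\geqslant0$. The maximizing matrix $B=B(y)$ in* (6) *is unique, is continuous and even in $y$, and satisfies*

$$
y^{\mathrm T}By\leqslant H(y),\qquad \mathrm{tr}(e^B-I)\leqslant H(y).\tag{7}
$$

*Furthermore, $\mathrm{var}\{F_\lambda(\xi)\}\leqslant8h_\lambda\log d+432$.*

For $\lambda\leqslant2\log d$, this bound is within logarithmic factors of the variance of the number of exceedances among $d$ independent statistics.

### 2·4. *The hybrid test and its computation*

For each $q\in\{2,4,\ldots,2^{\lfloor\log_2d\rfloor}\}$, carry out Steps 1–3 and form the statistics

$$
Q(y)=\|P_Wy\|^2,\qquad M(y)=\max_{j\in J}|u_j^{\mathrm T}y|,\qquad F_\lambda(y)\quad(\lambda=1,\ldots,\lfloor2\log d\rfloor),
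$$

with $M=F_\lambda=0$ if $J$ is empty. Let $K=O(\log^2d)$ be the total number of statistics.

If $\sigma$ is known, put $y^*=y$. Otherwise put $y^*=\chi y/\|y\|$, where $\chi\geqslant0$ and $\chi^2$ is an independent $\chi_m^2$ variable; this vector can be computed without $\sigma$. In both cases $y^*\sim N(0,I_m)$ under $H_0$.

We calibrate by simulation, as in Dwass (1957). Generate $R=\lceil K/\gamma\rceil$ independent $N(0,I_m)$ vectors. The randomly conditioned hybrid test rejects $H_0$ if at least one of the $K$ statistics is strictly larger at $y^*$ than at all $R$ simulated vectors.

The computation consists of $O(\log d)$ projections and eigendecompositions and $O(\log^4d)$ smooth concave maximizations. Only covariates with $(u_j^{\mathrm T}y)^2>\lambda$ can receive positive weight in (6), so the others can be dropped before optimizing.

## 3. DETECTION BOUNDARY

### 3·1. *Fixed designs*

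For a given test and a set $S$, define the least power

$$
\mathcal P(S,r)=\inf\big\{\mathrm{pr}(\text{reject }H_0):\ \beta_j=0\ (j\notin S),\ \Delta\geqslant2rs\log d\big\}.
$$

The probability is over the errors and the randomization of the test. The infimum is over all unknown parameters, and equals one if the constraints cannot be met. We let $d\to\infty$, allow $n$, $Z$, $X$ and $\pi$ to vary with $d$, and make the following assumptions.

*Assumption* 1. The sparsity $s\geqslant1$ satisfies $\log s/\log d\to1-\vartheta$ for some $\vartheta\in(1/2,1]$.

*Assumption* 2. Either $\sigma$ is known, or $(s^2+s\log d)/m\to0$.

Assumption 1 describes the sparse regime and includes bounded $s$. When $\sigma$ is known and $m=O(s^2)$, a chi-squared test on $\mathbb R^m$ already detects signals well below (1). The requirement $s^2=o(m)$ for unknown $\sigma$ therefore covers the sample sizes for which the known-variance problem is difficult.

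**THEOREM 2.** *Under model* (2), *the randomly conditioned hybrid test has level at most $\gamma$ for every $n$, $d$ and design. If Assumptions* 1 *and* 2 *hold and $r>\rho(\vartheta)$, then*

$$
E\{\mathcal P(S,r)\}\to1
$$

*along every sequence of designs $(Z,X)$ and probability vectors $\pi$.*

Since the sequence is arbitrary, the convergence is uniform over designs, although the exceptional supports may depend on the design. The proof also shows that $Q$ and $M$ alone suffice when $r>1$. With random conditioning, a hybrid of sum- and maximum-type statistics therefore attains the order $s\log d$, and $F_\lambda$ supplies the exact constant.

The constant cannot be lowered. The following is the classical bound of Ingster (1997) and Donoho & Jin (2004), restated in our notation.

**PROPOSITION 2.** *Suppose that Assumption* 1 *holds, $x_1,\ldots,x_d$ are orthonormal, $\pi$ is uniform and $0<r<\rho(\vartheta)$. Then every sequence of level-$\gamma$ tests satisfies $\limsup E\{\mathcal P(S,r)\}\leqslant\gamma$, even if $\sigma$ is known.*

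### 3·2. *Random designs and correlated means*

Theorem 2 can be applied conditionally on a random design. This gives the boundary of Ingster et al. (2010) without independence of the covariates.

**COROLLARY 1.** *Suppose that $Z$ includes an intercept and that the remaining entries of $(Z,X)$ form independent and identically distributed normal rows, independent of $\varepsilon$ and $S$, with arbitrary unknown covariance. Let Assumptions* 1 *and* 2 *hold, with $m\to\infty$. Then Theorem* 2 *remains true when $\Delta$ is replaced by $m\,\mathrm{var}(X_i^{\mathrm T}\beta\mid Z_i)/\sigma^2$ and the power is averaged over the design.*

The next result removes the structural conditions from the finding of Hall & Jin (2010) that independent noise is the most difficult case.

**COROLLARY 2.** *Let $Y\sim N(\beta,\Sigma)$, where $\Sigma$ is any known nonsingular $d\times d$ correlation matrix. Apply the test with uniform $\pi$ and $\sigma=1$ to the response $\Sigma^{-1/2}Y$ and the design $X=\Sigma^{-1/2}$. Let Assumption* 1 *hold and $r>\rho(\vartheta)$. Then, for all but a vanishing fraction of the sets $S$ of size $s$, the power tends to one uniformly over $\beta$ supported on $S$ with $\|\beta\|^2\geqslant2rs\log d$.*

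## 4. DISCUSSION

Theorem 2 and Proposition 2 identify the least favourable design. They do not give the boundary for each individual design, which can be lower than (1).

We do not know whether some test attains (1) on all supports of all designs. For the related problem of prediction, Kelner et al. (2024) give evidence of a computational barrier when the covariance is tied to the support. We also do not know whether the condition $s^2=o(m)$ is necessary when $\sigma$ is unknown.

Our error assumption is stronger than that of Tang et al. (2018). Some such assumption is needed for an exact constant, because when $X$ is the identity matrix the boundary depends on the tails of the errors. Finally, the power results are asymptotic, and we have not studied the finite-sample power numerically.

## APPENDIX

### *Standard inequalities*

We use four published results. Here $\xi$ is a standard normal vector and $\Phi$ is the standard normal distribution function.

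(i) For locally Lipschitz, square-integrable $f$, $\mathrm{var}\{f(\xi)\}\leqslant E\|\nabla f(\xi)\|^2$. This is the Gaussian Poincaré inequality (Boucheron et al., 2013, Ch. 3).

(ii) For symmetric matrices $B$ and $C$, $\mathrm{tr}(e^{B+C})\leqslant\mathrm{tr}(e^Be^C)$ (Golden, 1965; Thompson, 1965).

(iii) If $\mathcal C$ is closed and convex with $0<\mathrm{pr}(\xi\in\mathcal C)<1$, then $t\mapsto\Phi^{-1}\{\mathrm{pr}(t\mu+\xi\in\mathcal C)\}$ is concave for every $\mu$. This is the inequality of Ehrhard (1983) applied to translates of $\mathcal C$.

(iv) For $x>0$, $\mathrm{pr}\{\chi_p^2>p+2(px)^{1/2}+2x\}\leqslant e^{-x}$ (Laurent & Massart, 2000).

### *Proof of Theorem* 1

**LEMMA A1.** *For $0<\eta\leqslant1$, with probability at least $1-4s^2/(\eta^2q)$,*

$$
\sum_{a=1}^sc_a^2D_{j_a}\leqslant(1+\eta)\Big\|\sum_{a=1}^sc_ax_{j_a}\Big\|^2\quad\text{for all }c\in\mathbb R^s.\tag{A1}
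$$

*Proof.* The case $s=1$ is immediate, so let $s\geqslant2$. Write $D(j\mid A)$ for the squared distance from $x_j$ to the span of the vectors indexed by a list $A$. Put $\ell=q/2$ and $T_k=(t_1,\ldots,t_k)$. Let $S_{-a}$ be the list $(j_1,\ldots,j_s)$ with position $a$ removed, and let $S_{-ab}$ be the list with positions $a$ and $b$ removed. Define

$$
e_a=D(j_a\mid T_\ell,S_{-a}).
$$

We first compare $D_{j_a}$ with $e_a$. Form $N=\lfloor\ell/(s-1)\rfloor$ disjoint blocks of length $s-1$ from $t_{\ell+1},\ldots,t_q$. Given $j_a$ and $T_\ell$, these blocks and $S_{-a}$ are independent and identically distributed. For each of the $N$ blocks $A$, we have $D_{j_a}\leqslant D(j_a\mid T_\ell,A)$. Hence $D_{j_a}>e_a$ implies that $S_{-a}$ gives the strictly smallest of $N+1$ exchangeable distances. This has probability at most $1/(N+1)\leqslant s/\ell$, so

$$
\mathrm{pr}(D_{j_a}\leqslant e_a\text{ for all }a)\geqslant1-s^2/\ell.\tag{A2}
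$$

Next fix $k\in\{0,\ldots,\ell\}$, and put

$$
f_a=D(j_a\mid T_k,S_{-a}),\qquad f_{ab}=D(j_a\mid T_k,S_{-ab}),
$$

so that $e_a\leqslant f_a\leqslant f_{ab}$. Ratios with zero numerator are taken to be zero. For each $a$ with $e_a>0$, let $n_a$ be the unit vector along the residual of $x_{j_a}$ on $(T_k,S_{-a})$. If $\mu=\sum_ac_ax_{j_a}$, then $n_a^{\mathrm T}\mu=c_af_a^{1/2}$. Therefore

$$
\sum_ac_a^2e_a=\sum_{a:e_a>0}\frac{e_a}{f_a}(n_a^{\mathrm T}\mu)^2\leqslant\lambda_{\max}(\Gamma)\|\mu\|^2,\tag{A3}
$$

where $\Gamma$ is the Gram matrix of the vectors $(e_a/f_a)^{1/2}n_a$, taken to be zero when $e_a=0$. Its diagonal entries are at most one.

Suppose that $a\neq b$ and $e_a,e_b>0$. The residuals of $x_{j_a}$ and $x_{j_b}$ on $(T_k,S_{-ab})$ are then linearly independent, and the squared cosine of their angle is $1-f_a/f_{ab}$. The vectors $n_b$ and $n_a$ lie in the plane of these residuals and are perpendicular to the first and the second, respectively. Thus $(n_a^{\mathrm T}n_b)^2=1-f_a/f_{ab}$. For all $a\ne b$, it follows that

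$$
\Gamma_{ab}^2\leqslant e_a/f_a-e_a/f_{ab}.\tag{A4}
$$

Let $j,i_1,\ldots,i_{\ell+s-1}$ be independent draws from $\pi$, and set

$$
\varphi_l=E\left\{\frac{D(j\mid i_1,\ldots,i_{\ell+s-1})}{D(j\mid i_1,\ldots,i_l)}\right\}\qquad(l=0,\ldots,\ell+s-1).
$$

This sequence is nondecreasing and lies in $[0,1]$. Arrange the draws that define $e_a$ in the order $T_k$, $S_{-ab}$, $j_b$, $t_{k+1},\ldots,t_\ell$. The right-hand side of (A4) is then seen to have expectation $\varphi_{k+s-1}-\varphi_{k+s-2}$.

These increments sum to at most one over $k=0,\ldots,\ell$, so some nonrandom $k$ has an increment of at most $1/\ell$. For this $k$, $E(\sum_{a\ne b}\Gamma_{ab}^2)\leqslant s^2/\ell$. By Markov's inequality, $\lambda_{\max}(\Gamma)\leqslant1+\eta$ except with probability $s^2/(\eta^2\ell)$. Combining this with (A2) and (A3) proves the lemma. □

To prove the theorem, write the Gram matrix of $v_{j_1},\ldots,v_{j_s}$ as $\Lambda+G$, where $\Lambda$ is diagonal with entries $\Lambda_a\in[0,1]$ and $G$ has zero diagonal. By (3), $E\{(v_{j_a}^{\mathrm T}v_{j_b})^2\mid T\}\leqslant1/q$ for $a\ne b$. The Frobenius norm of $G$ is therefore at most $\eta$, except with probability $s^2/(\eta^2q)$.

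Assume that this bound and (A1) hold. Since $\|v_j\|^2\geqslant1/2$ on $J$, we obtain (5). For the same reason, no element of $J$ occurs twice among $j_1,\ldots,j_s$.

Let $\mu=\sum_ac_ax_{j_a}$ and $b_a=c_aD_{j_a}^{1/2}$. Then $(I-P_W)\mu=\sum_ab_av_{j_a}$ and $\|b\|^2\leqslant(1+\eta)\|\mu\|^2$. Also, $v_{j_a}^{\mathrm T}\mu$ is the $a$th entry of $(\Lambda+G)b$. Using $|u_j^{\mathrm T}\mu|\geqslant|v_j^{\mathrm T}\mu|$ and the inequality $x^21(x\geqslant1/2)\geqslant2x-1$, we find

$$
\begin{aligned}
\sum_{j\in S\cap J}(u_j^{\mathrm T}\mu)^2&\geqslant\sum_{a:j_a\in J}\Lambda_a^2b_a^2-2\eta\|b\|^2\\
&\geqslant2b^{\mathrm T}\Lambda b-(1+2\eta)\|b\|^2\\
&\geqslant2\|(I-P_W)\mu\|^2-(1+4\eta)\|b\|^2.
\end{aligned}
$$

As $(1+4\eta)(1+\eta)\leqslant1+6\eta$, this gives (4). □

### *Proof of Proposition* 1

Since $\mathrm{tr}(e^{B_w}-I)\geqslant\mathrm{tr}(B_w^2)/2\geqslant\sum_jw_j^2/2$, the maximum in (6) is attained. The objective equals

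$$
y^{\mathrm T}B_wy-\lambda\,\mathrm{tr}(B_w)-\mathrm{tr}(e^{B_w}-I).
$$

It is convex and even in $y$ and nondecreasing along rays, so $F_\lambda$ has these properties. It is strictly concave in $B_w$, so $B(y)$ is unique and even.

Let $w$ be a maximizer and put $z_j=u_j^{\mathrm T}y$. If $w_j>0$, stationarity gives

$$
z_j^2-\lambda=u_j^{\mathrm T}e^Bu_j\geqslant1+u_j^{\mathrm T}Bu_j\geqslant1+w_j.
$$

Hence $w_j\leqslant z_j^21(z_j^2>\lambda)$ for all $j$, which proves the first bound in (7). The second follows because the maximum is at least zero, the value at $w=0$. The maximizer $B(y)$ is unique and locally bounded, and ranges over a closed cone, so it is continuous.

A finite convex function is locally Lipschitz and differentiable almost everywhere. At a point of differentiability, the objective with $B=B(y)$ held fixed touches $F_\lambda$ from below, so $\nabla F_\lambda(y)=2By$. By (7), $\lambda_{\max}(B)\leqslant\log(1+H)$, and thus

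$$
\|\nabla F_\lambda\|^2\leqslant4\lambda_{\max}(B)\,y^{\mathrm T}By\leqslant4H\log(1+H)\leqslant8H\log d+4H(1+H)/d^2.
$$

Finally, $0\leqslant F_\lambda\leqslant H$, $E\{H(\xi)\}\leqslant h_\lambda\leqslant3d$ and $E\{H(\xi)^2\}\leqslant105d^2$. The variance bound follows from (i). □

### *Proof of Theorem* 2

Under $H_0$, the vector $y^*$ and the $R$ simulated vectors are exchangeable given the conditioning sets. Each statistic therefore causes rejection with probability at most $1/(R+1)$, and the level is at most $K/(R+1)\leqslant\gamma$.

*Preliminaries.* Write $L=\log d$. Put $\iota=0$ if $\sigma$ is known and $\iota=1/m$ otherwise. By Assumptions 1 and 2, the grid contains a sequence $q$ with

$$
q/s^2\to\infty,\qquad q\leqslant s^2L,\qquad \iota q\to0.
$$

We use only the statistics for this $q$. Taking $\eta=(s^2/q)^{1/4}\to0$ in Theorem 1 shows that (4) and (5) hold with probability tending to one.

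We condition on such a pair $(T,S)$. One further requirement on the pair, also of probability tending to one and not involving $\mu$, is imposed in (A8). It suffices to show that the conditional power tends to one uniformly over these pairs and over $\mu\in\mathrm{span}\{x_j:j\in S\}$ with $\Delta\geqslant2rsL$. All order symbols below are uniform in this sense.

Write $y^*=\kappa y$. The variable $\|y\|^2$ has mean $m+\Delta$ and variance $2m+4\Delta$. Hence

$$
\kappa^2=\kappa_0^2\{1+O_{\mathrm p}(\iota^{1/2})\},\qquad \kappa_0^2=(1+\iota\Delta)^{-1},\qquad \kappa_0^2\Delta\geqslant\{1-o(1)\}2rsL.\tag{A5}
$$

The last bound holds because $\kappa_0^2\Delta$ increases with $\Delta$ and $\iota sL\to0$.

Fix $\delta>0$ so small that $r_1=(1-3\delta)r$ exceeds $\rho(\vartheta)$, and also exceeds one if $r>1$. Put $r_2=(1+r_1)/2$ if $r_1>1$, and $r_2=2$ otherwise. Let $\theta_j=u_j^{\mathrm T}\mu$.

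*Case* 1: $\|P_W\mu\|^2\geqslant\delta\Delta$. Let $p=\dim W\leqslant2s^2L$. By (iv) with $x=L^{1/2}$, all $R$ simulated values of $Q$ are at most $p+5sL^{3/4}$ with probability tending to one.

Since $p^{1/2}=o(\Delta)$ and $\Delta\to\infty$, Chebyshev's inequality gives $Q(y)\geqslant p+\delta\Delta/2$ with probability tending to one. Now

$$
\kappa_0^2(p+\delta\Delta/2)=p+\kappa_0^2\Delta(\delta/2-\iota p),
$$

where $\iota p\to0$ and $p\iota^{1/2}=o(sL)$. By (A5), $Q(y^*)\geqslant p+\delta rsL/2$ with probability tending to one, and the test rejects.

Outside Case 1, inequality (4) gives, for large $d$,

$$
\sum_{j\in S\cap J}\theta_j^2\geqslant(1-3\delta)\Delta\geqslant2r_1sL.\tag{A6}
$$

*Case* 2: (A6) holds and $\kappa_0^2\max_{j\in S\cap J}\theta_j^2\geqslant2r_2L$. By a union bound, all simulated values of $M$ are at most $(2L+2L^{1/2})^{1/2}$ with probability tending to one. By (A5), $M(y^*)\geqslant\{1-o_{\mathrm p}(1)\}(2r_2L)^{1/2}$. Since $r_2>1$, the test rejects with probability tending to one.

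If $r_1>1$, then (A5) and (A6) show that Cases 1 and 2 are exhaustive for large $d$. We may therefore assume that $r_1\leqslant1$, so that $\vartheta<1$ and $r_2=2$.

*Case* 3: (A6) holds and $\kappa_0^2\max_{j\in S\cap J}\theta_j^2<4L$. Here $\kappa_0^2\Delta=O(sL)$, so $1-\kappa_0^2=\iota\kappa_0^2\Delta=o(L/s)$. Also $\iota^{1/2}=o(1/s)$ and $L/s\to0$. With $c=(1-L/s)^{1/2}$, it follows that

$$
\mathrm{pr}(\kappa\geqslant c)\to1,
$$

and that $\theta_j^2\leqslant5L$ on $S\cap J$ for large $d$. Fix $\rho(\vartheta)<r_3<r_4<r_1$. By (A6), the set $S_1=\{j\in S\cap J:\theta_j^2\geqslant2r_4L\}$ has at least $2(r_1-r_4)s/5$ elements. The remaining argument has three steps.

*Step* (a): *choice of threshold.* Put

$$
\tau=\min(4r_3,1),\qquad \lambda=\lfloor2\tau L\rfloor,\qquad \nu=1-\vartheta-(\tau^{1/2}-r_3^{1/2})^2,\qquad 2\zeta=\nu-(1-\tau)/2.
$$

If $r_3\leqslant1/4$, then $2\zeta=r_3-(\vartheta-1/2)$. If $r_3>1/4$, then $2\zeta=1-\vartheta-(1-r_3^{1/2})^2$. In both cases $\rho(\vartheta)<r_3<1$ implies $\zeta>0$, and hence $\nu>0$.

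Write $F=F_\lambda$, $\bar F=E\{F(\xi)\}$ and $g=d^{\nu-\zeta}$. We have $h_\lambda=d^{1-\tau+o(1)}=d^{2\nu-4\zeta+o(1)}$ and $\nu\leqslant1-\vartheta$. These facts and Proposition 1 give, for large $d$,

$$
\mathrm{pr}\{|F(\xi)-\bar F|>g\}\leqslant d^{-\zeta},\qquad Lh_\lambda/s=o(g).\tag{A7}
$$

In particular, all simulated values of $F$ are at most $\bar F+g$ with probability tending to one.

Let $B=B(\xi)$ be the maximizer for the noise alone, and define

$$
U=\sum_{j\in S\cap J}u_j^{\mathrm T}(e^B-I)u_j\geqslant0.
$$

Before conditioning on $S$, the matrix $B$ is independent of $S$ given $T$. Thus (3) and (7) imply $E(U\mid T)\leqslant2sh_\lambda/q\leqslant2h_\lambda/s$. With probability at least $1-2/L$, therefore,

$$
E(U\mid T,S)\leqslant Lh_\lambda/s.\tag{A8}
$$

This is the additional requirement on $(T,S)$. It does not involve $\mu$, since $\lambda$ does not.

*Step* (b): *detection of a slightly weaker signal with probability near one-half.* Let $t_0=(r_3/r_4)^{1/2}<1$ and $y'=c(t_0\mu+\xi)$. Define

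$$
A=\big\{j\in S_1:\ \mathrm{sgn}(\theta_j)\,u_j^{\mathrm T}\xi\geqslant(\lambda+4)^{1/2}/c-(2r_3L)^{1/2}\big\}.
$$

Then $(u_j^{\mathrm T}y')^2\geqslant\lambda+4$ for $j\in A$.

Let $\Omega$ be the correlation matrix of $(u_j^{\mathrm T}\xi)_{j\in S_1}$. By (5), the Kullback–Leibler divergence of $N(0,\Omega)$ from $N(0,I)$ is $-(\log\det\Omega)/2=O(\eta^2)$. By Pinsker's inequality, $|A|$ is within $o(1)$ in total variation of a binomial variable. The cut-off in the definition of $A$ is $\{\tau^{1/2}-r_3^{1/2}+o(1)\}(2L)^{1/2}$, so this binomial variable has mean $d^{\nu+o(1)}$. Consequently,

$$
\mathrm{pr}(|A|\geqslant4g)\to1.\tag{A9}
$$

Put $C=\tfrac12\sum_{j\in A}u_ju_j^{\mathrm T}$. By (5), $0\preceq C\preceq I$, and so $e^C-I\preceq2C$. Inequality (ii) yields

$$
\mathrm{tr}(e^{B+C}-I)\leqslant\mathrm{tr}(e^B-I)+2\,\mathrm{tr}(e^BC)\leqslant\mathrm{tr}(e^B-I)+|A|+U.
$$

We also have $y'^{\mathrm T}Cy'-\lambda\,\mathrm{tr}(C)\geqslant2|A|$ and, by (7),

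$$
y'^{\mathrm T}By'\geqslant\xi^{\mathrm T}B\xi-(L/s)H(\xi)+2c^2t_0\,\mu^{\mathrm T}B\xi.
$$

The matrix $B+C$ is feasible in (6). Evaluating the objective there gives

$$
F(y')\geqslant F(\xi)+|A|-U-(L/s)H(\xi)+2c^2t_0\,\mu^{\mathrm T}B\xi.
$$

Because $B(\xi)$ is even, the last term is odd in $\xi$, and is nonnegative with probability at least $1/2$. By (A7) and (A8), $U+(L/s)H(\xi)=o_{\mathrm p}(g)$. Together with (A7) and (A9), this shows that

$$
\mathrm{pr}\{F(y')>\bar F+g\}\geqslant1/2-o(1).\tag{A10}
$$

*Step* (c): *amplification.* The set $\mathcal C=\{v:F(cv)\leqslant\bar F+g\}$ is closed and convex. Let $\psi(t)=\Phi^{-1}\{\mathrm{pr}(t\mu+\xi\in\mathcal C)\}$. Since $F(c\xi)\leqslant F(\xi)$, (A7) gives $\psi(0)\to\infty$. By (A10), $\psi(t_0)\leqslant1$ for large $d$. In particular, $\mathcal C$ has normal probability strictly between zero and one, and (iii) gives

$$
t_0\psi(1)\leqslant\psi(t_0)-(1-t_0)\psi(0)\to-\infty.
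$$

Thus $F(cy)>\bar F+g$ with probability tending to one. When $\kappa\geqslant c$ we have $F(y^*)\geqslant F(cy)$, so the test rejects with probability tending to one. □

### *Proof of Proposition* 2

Since $s^2/d\to0$, we may take $S$ to be uniform over subsets of size $s$. Put $a=(2rL)^{1/2}$, $t=(2L)^{1/2}$ and $z_j=x_j^{\mathrm T}y$, and let $\beta_j=a\sigma$ on $S$. The likelihood ratio $\mathcal L$ of this mixture is the average over $S$ of $\prod_{j\in S}\exp(az_j-a^2/2)$. Define $\tilde{\mathcal L}$ by inserting $1(z_j\leqslant t)$ in each factor.

Because $r<\rho(\vartheta)\leqslant\{1-(1-\vartheta)^{1/2}\}^2$, we have $(1-r^{1/2})^2>1-\vartheta$. Hence, under $H_0$, $E(\tilde{\mathcal L})=\Phi(t-a)^s\to1$.

Let $b=\max\{1,e^{a^2}\Phi(t-2a)\}$, and let $S'$ be an independent copy of $S$. Any $k$ given indices belong to $S'$ with probability at most $(s/d)^k$, so

$$
E(\tilde{\mathcal L}^2)\leqslant E\big(b^{|S\cap S'|}\big)\leqslant\{1+(b-1)s/d\}^s\leqslant\exp(bs^2/d).
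$$

If $r\leqslant1/4$, then $b\leqslant d^{2r}$ and $r<\vartheta-1/2$. If $r>1/4$, then $b\leqslant d^{1-2(1-r^{1/2})^2}$. In either case $bs^2/d\to0$, so $\tilde{\mathcal L}\to1$ in mean square. As $\mathcal L\geqslant\tilde{\mathcal L}$ and $E(\mathcal L)=1$, it follows that $E|\mathcal L-1|\to0$. The average power of any level-$\gamma$ test is therefore at most $\gamma+o(1)$. □

### *Proof of Corollary* 1

Given $Z$, the vector $X\beta$ is an element of the column space of $Z$ plus independent normal errors with variance $\mathrm{var}(X_i^{\mathrm T}\beta\mid Z_i)$. Hence $\Delta$ is distributed as $\chi_m^2\,\mathrm{var}(X_i^{\mathrm T}\beta\mid Z_i)/\sigma^2$. For $\rho(\vartheta)<r'<r$, we then have $\Delta\geqslant2r'sL$ with probability tending to one, uniformly over the alternatives considered. Apply Theorem 2 with $r'$ conditionally on the design, and use its uniformity over designs. □

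### *Proof of Corollary* 2

Write $\Sigma_{S\mid A}=\mathrm{cov}(Y_S\mid Y_A)$. For $\beta$ supported on $S$ and any $A$ disjoint from $S$,

$$
\Delta=\beta^{\mathrm T}\Sigma^{-1}\beta=\beta_S^{\mathrm T}(\Sigma_{S\mid S^{\mathrm c}})^{-1}\beta_S\geqslant\|\beta\|^2/\lambda_{\max}(\Sigma_{S\mid A}).
$$

The diagonal entries of $\Sigma_{S\mid A}$ are at most one, which gives $\Delta\geqslant\|\beta\|^2$ when $s=1$.

For $s\geqslant2$, let $i$ and $j$ be distinct uniformly chosen indices, and let $A_k$ be a uniformly chosen set of $k$ other indices. Let $\phi_k$ be the average conditional variance of one coordinate of $Y$ given $k$ others. Then

$$
\phi_k-\phi_{k+1}=E\left\{\frac{\mathrm{cov}(Y_i,Y_j\mid Y_{A_k})^2}{\mathrm{var}(Y_j\mid Y_{A_k})}\right\}\geqslant E\{\mathrm{cov}(Y_i,Y_j\mid Y_{A_k})^2\}.
$$

Since $0\leqslant\phi_k\leqslant1$, the left-hand side is at most $1/(d-s)$ for some $k\leqslant d-s$. Take $S$ uniform among sets of size $s$, and $A$ uniform among sets of this size $k$ that are disjoint from $S$. The expected sum of the squared off-diagonal entries of $\Sigma_{S\mid A}$ is at most $s^2/(d-s)\to0$.

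Thus $\Delta\geqslant\{1-o(1)\}\|\beta\|^2$ for all $\beta$ supported on $S$, except for a vanishing fraction of sets $S$. Theorem 2, applied with any $r'\in(\rho(\vartheta),r)$, completes the proof. □

## REFERENCES

ABDALLA, P., PAOURIS, G. & VERSHYNIN, R. (2026). On the geometry of Gaussian mean shift detection. *arXiv:* 2611.14264.

ARIAS-CASTRO, E., CANDÈS, E. J. & PLAN, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* **39**, 2533–56.

ARORA, S. & KALE, S. (2016). A combinatorial, primal-dual approach to semidefinite programs. *J. Assoc. Comp. Mach.* **63**, article 12.

BARNETT, I., MUKHERJEE, R. & LIN, X. (2017). The generalized higher criticism for testing SNP-set effects in genetic association studies. *J. Am. Statist. Assoc.* **112**, 64–76.

BARUT, E., FAN, J. & VERHASSELT, A. (2016). Conditional sure independence screening. *J. Am. Statist. Assoc.* **111**, 1266–77.

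BOUCHERON, S., LUGOSI, G. & MASSART, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

CHANDRASEKARAN, G., MEKA, R. & STAVROPOULOS, K. (2025). Sparse linear regression is easy on random supports. *arXiv:* 2511.06211.

DONOHO, D. & JIN, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–94.

DWASS, M. (1957). Modified randomization tests for nonparametric hypotheses. *Ann. Math. Statist.* **28**, 181–7.

EHRHARD, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53**, 281–301.

FAN, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. *J. Am. Statist. Assoc.* **91**, 674–88.

FAN, J., HAN, X. & GU, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *J. Am. Statist. Assoc.* **107**, 1019–35.

GOLDEN, S. (1965). Lower bounds for the Helmholtz function. *Phys. Rev.* **137**, B1127–8.

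HALL, P. & JIN, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38**, 1686–732.

INGSTER, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Meth. Statist.* **6**, 47–69.

INGSTER, Y. I., TSYBAKOV, A. B. & VERZELEN, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* **4**, 1476–526.

KELNER, J. A., KOEHLER, F., MEKA, R. & ROHATGI, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *arXiv:* 2402.15409.

KOTEKAL, S. & GAO, C. (2021). Minimax rates for sparse signal detection under correlation. *arXiv:* 2110.12966.

LAURENT, B. & MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–38.

MCKEAGUE, I. & QIAN, M. (2015). An adaptive resampling test for detecting the presence of significant predictors. *J. Am. Statist. Assoc.* **110**, 1422–33.

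MONTANARI, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19**, 385–403.

RAGHAVENDRA, P. & TAN, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. 23rd ACM-SIAM Symp. Discrete Algorithms*, pp. 373–87.

TANG, Y., WANG, H. J. & BARUT, E. (2018). Testing for the presence of significant covariates through conditional marginal regression. *Biometrika* **105**, 57–71.

THOMPSON, C. J. (1965). Inequality with applications in statistical mechanics. *J. Math. Phys.* **6**, 1812–3.

VERZELEN, N. (2012). Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electron. J. Statist.* **6**, 38–90.
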